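# Empirical Bayes Coverage Through Convexity: A Short Proof of a Theorem of Law, Bühlmann and Ritov

Claude

*Autonomous unpublished manuscript*

**Abstract.** Law, Bühlmann and Ritov build a confidence region for a target population by estimating a prior from related populations and thresholding the posterior density. Their main theorem states that kernel and deconvolution estimates of the prior are $L^1$ consistent and that the region is asymptotically valid. We give a short proof. The observations for which the region covers a given parameter value form an interval, so the ordinary central limit theorem can replace their approximation of the likelihood in total variation. Normal approximation on intervals also gives consistency of both prior estimates, under fewer hypotheses. One correction is unavoidable: the deconvolution estimate as printed has infinite mass, and we prove the theorem for its normalized version.

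## 1 Introduction

The way a parameter varies over similar populations carries information about its value in any one of them. Law, Bühlmann and Ritov (2023), henceforth LBR, exploit this for a target population $k=0$ and auxiliary populations $k=1,\dots,K$. The populations are independent, with

$$
\theta_k\sim\pi_n,\qquad X_{1,k},\dots,X_{n_k,k}\mid\theta_k\ \overset{\text{iid}}{\sim}\ f(\cdot\mid\theta_k,\eta_k).
$$

Here $\pi_n$ is an unknown density on $\Theta\subseteq\mathbb R$, and the nuisance parameters $\eta_k$ are not random. The case $n_0=0$ is called distributional robustness, and the case $n_0>0$ transfer learning. Coverage is understood as in Morris (1983).

**Definition 1.** Fix $0<\alpha<1$. A region $\mathcal I$ is *asymptotically valid* if $\liminf_{n}\operatorname{pr}(\mathcal I\ni\theta_0)\ge1-\alpha$, where both the data and the parameters are random.

LBR compute an asymptotically linear estimate in each population, estimate $\pi_n$ from the auxiliary ones, and report a level set of the posterior density under a Gaussian working likelihood. Their main result, Theorem 2, asserts consistency and asymptotic validity for a nonparametric prior. Their Theorem 1 does so for a Gaussian prior. We prove both and keep their numbers.

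### 1.1 Existing Works and Our Contributions

LBR treat the coverage event as an arbitrary Borel set, and so must approximate densities. They add noise to the estimates and prove a central limit theorem in total variation, uniformly on compact sets. They also prove $L^2$ convergence of the marginal density in two regimes and $L^1$ convergence of the fitted joint density. With the risk calculations, this takes three propositions, two corollaries and five lemmas. We know of no later proof of their theorem.

Our proof needs none of those three convergence results. Given $\theta_0$, the coverage event is an interval of observations, however complicated the region itself may be. Normal approximation on intervals therefore controls coverage, and no added noise is needed for it. Deconvolution then uses only weak convergence. A single smoothing estimate remains, in the bias of the kernel estimate. It too comes from intervals, namely the level sets of the kernel.

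The convexity behind this observation is classical for Bayes tests in exponential families (Birnbaum, 1955). Cortinovis and Caron (2024) use it to study the confidence regions of Pratt (1963). Our contribution is its use to remove the density approximations from LBR's proof. We pass from local to global $L^1$ convergence by the argument of Scheffé (1947). For related consistency results with direct, slightly perturbed and convolved observations, see Devroye and Wagner (1979), Bott, Devroye and Kohler (2013), and Devroye (1989). Our normalization of the deconvolution estimate is that of Gajek (1986) and Glad, Hjort and Ushakov (2003).

Among recent works, Kim and Sen (2026) study the same kind of level set under exactly Gaussian noise, and also reduce coverage to the $L^1$ error of the prior. Chen, Deb and Ignatiadis (2026) allow approximately Gaussian noise and treat equal-tailed intervals for compactly supported priors. Both obtain rates, but for likelihood-based estimates and under other hypotheses.

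### 1.2 Organization

Section 2 bounds the coverage error for an arbitrary estimated prior. Section 3 states the two theorems and compares their hypotheses with those of LBR. Section 4 contains the proofs.

### 1.3 Notation

Limits are taken as $n\to\infty$, and $K$ and $n_0$ depend on $n$. As in LBR's proofs, $n_1=\dots=n_K=n$. We write $\varphi_v$ for the $\mathcal N(0,v)$ density, $x_\pm=\max\{\pm x,0\}$, and $g^{\mathrm{ft}}(t)=\int e^{ity}g(y)\,dy$. Densities are regarded as functions on $\mathbb R$; intersecting a region with $\Theta$ does not change its coverage.

## 2 Empirical Bayes

Let $\tilde\theta_k$ be an estimate computed in population $k$, and put

$$
W_k=\sqrt{n_k}\,(\tilde\theta_k-\theta_k),\qquad \hat\theta_k=\tilde\theta_k+\xi_k/\sqrt{n_k}.
$$

The $\xi_k\sim\mathcal N(0,\varsigma_n^2)$ are LBR's independent smoothing variables. We allow $\varsigma_n=0$. For a fixed $\sigma>0$, we measure non-normality by

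$$
D_k=\sup_{J\text{ interval}}\Big|\operatorname{pr}(W_k\in J\mid\theta_k)-\int_J\varphi_{\sigma^2}\Big|,\qquad \rho_n=\max_{1\le k\le K}\mathbb E D_k,
$$

with $D_0=0$ if $n_0=0$. Conditioning on $\xi_k$ shows that, for every interval $J$,

$$
\Big|\operatorname{pr}(W_k+\xi_k\in J\mid\theta_k)-\int_J\varphi_{\sigma^2+\varsigma_n^2}\Big|\le D_k. \tag{1}
$$

Let $\hat\sigma>0$ estimate $\sigma$, and let $\hat\pi_n\ge0$, of finite positive mass, estimate $\pi_n$. The fitted posterior is

$$
\hat\pi_n(\theta\mid u)=\frac{\hat\pi_n(\theta)\,\varphi_{\hat\sigma^2/n_0}(u-\theta)}{\int\hat\pi_n(t)\,\varphi_{\hat\sigma^2/n_0}(u-t)\,dt}. \tag{2}
$$

Its level set at height $\tau>0$ has true and fitted coverage

$$
\begin{aligned}
C(\tau)&=\operatorname{pr}_{\hat\theta_0,\theta_0}\big(\hat\pi_n(\theta_0\mid\hat\theta_0)>\tau\big),\\
\hat C(\tau)&=\iint \mathbf 1\{\hat\pi_n(\theta\mid u)>\tau\}\,\hat\pi_n(\theta)\,\varphi_{\hat\sigma^2/n_0}(u-\theta)\,du\,d\theta,
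\end{aligned}
$$

where $\hat\pi_n$ and $\hat\sigma$ are held fixed. If $n_0=0$, the posterior is $\hat\pi_n$ itself and $\hat C(\tau)=\int_{\{\hat\pi_n>\tau\}}\hat\pi_n$. The region is

$$
\mathcal I_{\mathrm{eb}}=\{\theta:\hat\pi_n(\theta\mid\hat\theta_0)>\hat\tau\},
$$

where $\hat\tau=\hat\tau(\hat\pi_n,\hat\sigma)$ is any threshold with $\hat C(\hat\tau)\ge1-\alpha$. LBR take the largest. As they do (see the end of their Section 5.2), we take $(\hat\pi_n,\hat\sigma)$ to be independent of $(\theta_0,\hat\theta_0)$.

**Proposition 1.** *For every $\hat\pi_n$, $\hat\sigma$ and $\tau$,*

$$
|C(\tau)-\hat C(\tau)|\le \mathbb E D_0+\|\varphi_{\sigma^2+\varsigma_n^2}-\varphi_{\hat\sigma^2}\|_1+\|\hat\pi_n-\pi_n\|_1 .
$$

The bound holds in finite samples and requires no regularity of either prior. It suggests the following condition.

**Assumption 1.** $\mathbb E D_0\to0$, $\rho_n\to0$, $\varsigma_n\to0$, and $\hat\sigma\to\sigma$ in probability.

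**Corollary 1.1.** *Under Assumption 1, if $\|\hat\pi_n-\pi_n\|_1=o_{\mathrm{pr}}(1)$, then $C(\hat\tau)\ge1-\alpha-o_{\mathrm{pr}}(1)$ and $\mathcal I_{\mathrm{eb}}$ is asymptotically valid.*

In particular, a lattice-valued $\tilde\theta_0$ may be used without smoothing, contrary to a remark in Section 5 of LBR.

## 3 Asymptotically Linear Estimators

We first check that LBR's setting supplies the normal approximation in Assumption 1. Their estimates satisfy

$$
\tilde\theta_k=\theta_k+\frac1{n_k}\sum_{i=1}^{n_k}\psi(X_{i,k};\theta_k,\eta_k)+\delta_k, \tag{3}
$$

where, given $\theta_k$, the summands have mean zero and variance $\sigma_k^2$.

**Proposition 2.** *Let $\{\pi_n\}$ be tight in $\Theta$, and let $n_0=0$ or $n_0\to\infty$. Suppose that, uniformly in $k$,*

1. *$\sqrt{n_k}\,\delta_k\to0$ and $\sigma_k\to\sigma$ in probability;*
2. *$\mathbb E(|\psi|^3\mid\theta_k=\theta)$ is bounded on each compact subset of $\Theta$.*

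*Then $\mathbb E D_0\to0$ and $\rho_n\to0$.*

The two numbered conditions come from LBR's definition of asymptotic linearity and their Assumptions B and C. Uniformity in $k$ and the condition on $n_0$ are implicit in their use of one generic large-sample estimate for all populations. Their proof also invokes their Assumption A, under which $\pi_n$ converges in total variation. Tightness is weaker, and it allows priors that shrink to a point.

### 3.1 Gaussian Empirical Bayes

Suppose $\pi_n$ is the $\mathcal N(\mu,\sigma_\pi^2)$ density, where $\sigma_\pi$ may depend on $n$. For a floor $\zeta_n>0$, let

$$
\hat\mu=\frac1K\sum_{k=1}^K\hat\theta_k,\qquad
\hat\sigma_\pi^2=\max\Big\{\frac1K\sum_{k=1}^K(\hat\theta_k-\hat\mu)^2-\frac{\hat\sigma^2}n,\ \zeta_n^2\Big\},
$$

and take $\hat\pi_n=\varphi_{\hat\sigma_\pi^2}(\cdot-\hat\mu)$. With $w=n_0\hat\sigma_\pi^2/(\hat\sigma^2+n_0\hat\sigma_\pi^2)$, the largest threshold gives the interval

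$$
\mathcal I_{\mathrm{eb}}=\Big(w\hat\theta_0+(1-w)\hat\mu\pm z_{\alpha/2}\,\hat\sigma_\pi\sqrt{1-w}\Big). \tag{4}
$$

**Theorem 1.** *Suppose Assumption 1 holds, and (3) holds with $\sigma_k=\sigma$. Let $K\to\infty$, $n\sigma_\pi^2\to\infty$, $\zeta_n=o(\sigma_\pi)$ and $\max_{1\le k\le K}|\delta_k|=o_{\mathrm{pr}}(\sigma_\pi)$. Then $\|\hat\pi_n-\pi_n\|_1=o_{\mathrm{pr}}(1)$ and (4) is asymptotically valid. For $n_0>0$, its length is $\sqrt w$ times the classical length $2z_{\alpha/2}\hat\sigma/\sqrt{n_0}$.*

LBR print this ratio as $1-\sqrt w$, which is the relative saving in length.

### 3.2 Nonparametric Empirical Bayes

For a general prior, we ask only that its shape stabilize.

**Assumption 2.** $K\to\infty$, and for some constants $a_n>0$ and $\mu_n$, the density $\nu_n$ of $a_n(\theta_k-\mu_n)$ converges in $L^2$ to a probability density $\nu\in L^2$.

When $a_n=o(\sqrt n)$, LBR use the kernel estimate

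$$
\hat\pi_n(x)=\frac1K\sum_{k=1}^K\varphi_{b_n^2}(x-\hat\theta_k). \tag{5}
$$

When $a_n=\sqrt n$, they start from the deconvolution estimate

$$
\tilde\pi_n(x)=\frac1{2\pi K}\sum_{k=1}^K\int_{-1/b_n}^{1/b_n}e^{iz(\hat\theta_k-x)}\,e^{\hat\sigma^2z^2/(2n)}\,dz,
$$

which is real, bounded and square integrable. They mix its positive part with a Gaussian density. Their text mentions renormalizing the positive part, but their formula does not do so, and dividing by its mass is impossible.

**Proposition 3.** *There is always a $c\ge0$ with $\int(\tilde\pi_n-c)_+=1$. If $\varsigma_n>0$, then $\int(\tilde\pi_n)_+=\infty$ almost surely.*

Thus, for $\Theta=\mathbb R$, the printed estimate has infinite $L^1$ error, and the second part of LBR's theorem cannot hold literally. We normalize by subtracting $c$. For weights $\kappa_n\in[0,1]$ with $\kappa_n\to1$, let

$$
\hat\pi_n=\kappa_n(\tilde\pi_n-c)_++(1-\kappa_n)\,\varphi_{\hat\sigma_\pi^2}(\cdot-\hat\mu). \tag{6}
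$$

This adds no tuning parameter, and LBR's formula is (6) with $c$ replaced by zero. We can now state the main theorem.

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

1. *If $a_n=o(\sqrt n)$, $a_nb_n\to0$, $Ka_nb_n\to\infty$ and $\rho_n=o(\varsigma_n+\sqrt n\,b_n)$, then (5) satisfies $\|\hat\pi_n-\pi_n\|_1=o_{\mathrm{pr}}(1)$.*
2. *If $a_n=\sqrt n$, there is a deterministic sequence $b_n$ with $\sqrt n\,b_n\to0$ for which (6) satisfies $\|\hat\pi_n-\pi_n\|_1=o_{\mathrm{pr}}(1)$.*

*In each case $\mathcal I_{\mathrm{eb}}$ is asymptotically valid.*

**Remark 1.** These hypotheses hold in LBR's setting.

- They require $\varsigma_n\to0$ sufficiently slowly. Any such sequence with $\varsigma_n\ge\sqrt{\rho_n}$ meets the last condition of part 1 for every bandwidth. No noise is needed in part 2, or in part 1 when $\liminf\sqrt n\,b_n>0$.
- They require $Kb_n\to\infty$. This implies $Ka_nb_n\to\infty$, because tightness and the bound $\int_{-M}^M\pi_n\le\sqrt{2Ma_n}\,\|\nu_n\|_2$ force $\liminf a_n>0$. Without tightness their condition is insufficient. If $\pi_n=\varphi_{K^2}$ and $b_n=K^{-1/2}$, the intervals $\hat\theta_k\pm K^{-1/4}$ together carry $\hat\pi_n$-mass tending to one and $\pi_n$-mass tending to zero.
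- We do not use their continuity of $\nu$, their boundedness and continuity of the sampling densities, or their integrability of Fourier transforms.

**Remark 2.** One may instead keep $c=0$ and cut $(\tilde\pi_n)_+$ off outside $\hat\theta_1\pm M_n/\sqrt n$, much as numerical integration would. Part 2 and the coverage statement remain true if $M_n\to\infty$ slowly enough.

## 4 Proofs

Beyond elementary probability, we use three textbook facts.

- The Berry–Esseen theorem: the standardized sum of $n$ iid centered variables, with variance $s^2$ and third absolute moment $\beta$, has a distribution function within $\beta/(s^3\sqrt n)$ of the standard normal one.
- Plancherel's identity: $\|g^{\mathrm{ft}}\|_2^2=2\pi\|g\|_2^2$.
- For $g\in L^1$, $\|g*\varphi_v-g\|_1\to0$ as $v\to0$.

**Proof of Proposition 1.** If $n_0=0$, then $C(\tau)-\hat C(\tau)=\int_{\{\hat\pi_n>\tau\}}(\pi_n-\hat\pi_n)$ and we are done. Otherwise, put $v=\hat\sigma^2/n_0$. Dividing the numerator and denominator of (2) by $\varphi_v(u-\theta)$ gives

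$$
\hat\pi_n(\theta\mid u)>\tau\iff\int\hat\pi_n(t)\exp\Big\{\frac{(t-\theta)(2u-t-\theta)}{2v}\Big\}\,dt<\frac{\hat\pi_n(\theta)}\tau .
$$

The integral is a mixture of exponentials in $u$, hence convex in $u$. Therefore

$$
J_\theta=\{x:\hat\pi_n(\theta\mid\theta+x/\sqrt{n_0})>\tau\}
$$

is an interval, possibly empty or unbounded. Now

$$
C(\tau)=\int\pi_n(\theta)\operatorname{pr}(W_0+\xi_0\in J_\theta\mid\theta_0=\theta)\,d\theta,\qquad
\hat C(\tau)=\int\hat\pi_n(\theta)\Big(\int_{J_\theta}\varphi_{\hat\sigma^2}\Big)d\theta .
$$

By (1), replacing the conditional probability by $\int_{J_\theta}\varphi_{\sigma^2+\varsigma_n^2}$ costs at most $\mathbb ED_0$. Changing the variance to $\hat\sigma^2$, and then $\pi_n$ to $\hat\pi_n$, costs at most the other two terms. ∎

**Proof of Corollary 1.1.** A Gaussian density depends continuously in $L^1$ on its parameters, so the bound in Proposition 1 is $o_{\mathrm{pr}}(1)$. This gives the first claim. By independence, $\operatorname{pr}(\mathcal I_{\mathrm{eb}}\ni\theta_0)=\mathbb E\,C(\hat\tau)$, and bounded convergence gives the second. ∎

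**Proof of Proposition 2.** Fix a compact $\Upsilon\subseteq\Theta$ and $0<\epsilon<\sigma/2$. Changing the mean or the standard deviation of $\mathcal N(0,\sigma^2)$ by at most $\epsilon$ moves its distribution function by at most $\epsilon/\sigma$. On the event $\{\theta_k\in\Upsilon,\ |\sigma_k-\sigma|\le\epsilon\}$, the Berry–Esseen theorem at the two endpoints of an interval therefore gives

$$
\tfrac12D_k\le A_\Upsilon\, n_k^{-1/2}+2\epsilon/\sigma+\operatorname{pr}(\sqrt{n_k}\,|\delta_k|>\epsilon\mid\theta_k)
$$

for a constant $A_\Upsilon$. Off this event, $D_k\le1$. Take expectations and let $n\to\infty$. Then let $\epsilon\to0$ and enlarge $\Upsilon$, using tightness. ∎

**Proof of Theorem 1.** For $k\ge1$, the variable $\hat\theta_k-\theta_k-\delta_k$ has second moment $(\sigma^2+\varsigma_n^2)/n=o(\sigma_\pi^2)$. By Markov's inequality and the condition on $\delta_k$,

$$
\Delta^2:=\frac1K\sum_{k=1}^K(\hat\theta_k-\theta_k)^2=o_{\mathrm{pr}}(\sigma_\pi^2).
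$$

Replacing each $\theta_k$ by $\hat\theta_k$ moves the empirical mean and standard deviation by at most $\Delta$. The law of large numbers for the standard normal variables $(\theta_k-\mu)/\sigma_\pi$ then gives $(\hat\mu-\mu)/\sigma_\pi\to0$ and $\hat\sigma_\pi/\sigma_\pi\to1$ in probability, since $\hat\sigma^2/n$ and $\zeta_n^2$ are $o_{\mathrm{pr}}(\sigma_\pi^2)$. After standardizing, this yields $\|\hat\pi_n-\pi_n\|_1=o_{\mathrm{pr}}(1)$. Corollary 1.1 gives validity, and the length is read off from (4). ∎

**Proof of Proposition 3.** Write $\tilde\pi_n(x)=(2\pi)^{-1}\int e^{-izx}H(z)\,dz$. The function $H$ is bounded, vanishes outside $[-1/b_n,1/b_n]$, is continuous on that interval, and has $H(0)=1$. By Fubini's theorem,

$$
\int\tilde\pi_n(x)\,e^{-vx^2/2}\,dx=\int H\varphi_v\to1\qquad(v\downarrow0).
$$

Monotone convergence gives $\int(\tilde\pi_n)_+=1+\int(\tilde\pi_n)_-\ge1$. Since $(\tilde\pi_n-c)_+\le\tilde\pi_n^2/c$, the map $c\mapsto\int(\tilde\pi_n-c)_+$ is finite and continuous on $(0,\infty)$. It decreases from $\int(\tilde\pi_n)_+$ to $0$, which proves the first claim.

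If $\int(\tilde\pi_n)_+$ is finite, the same identity shows that $\tilde\pi_n\in L^1$. Then $H$ agrees almost everywhere with a continuous function and cannot jump at $1/b_n$. This forces $\sum_{k=1}^Ke^{i\hat\theta_k/b_n}=0$, which has probability zero when $\xi_1$ has a density. ∎

**Lemma 1.** *For probability densities $f,g$ and $M>0$,*

$$
\tfrac12\|f-g\|_1\le\int_{-M}^M|f-g|+\int_{|x|>M}g. \tag{7}
$$

*Consequently, random probability densities $f_n$ satisfy $\|f_n-g\|_1=o_{\mathrm{pr}}(1)$ whenever $f_n-g$ is the sum of a term that is $o_{\mathrm{pr}}(1)$ in $L^1$ and a term that is $o_{\mathrm{pr}}(1)$ in $L^2$.*

**Proof of Lemma 1.** The left side of (7) equals $\int(g-f)_+$, and $(g-f)_+\le\min\{|f-g|,g\}$. For the consequence, apply the Cauchy–Schwarz inequality on $[-M,M]$, let $n\to\infty$, and then let $M\to\infty$. ∎

**Proof of Theorem 2.** By Corollary 1.1, it suffices to prove consistency. Apply the change of variable $x\mapsto a_n(x-\mu_n)$, which preserves $L^1$ distances between densities. It sends $\pi_n$ to $\nu_n$. Denote the images of $\hat\pi_n,\tilde\pi_n,\theta_k,\hat\theta_k$ by $\hat\nu_n,\tilde\nu_n,V_k,Y_k$, so that

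$$
Y_k=V_k+\frac{a_n}{\sqrt n}(W_k+\xi_k),\qquad k=1,\dots,K.
$$

Lemma 1 gives $\|\nu_n-\nu\|_1\to0$. It remains to show that $\|\hat\nu_n-\nu\|_1=o_{\mathrm{pr}}(1)$.

*Part 1.* Put $h=a_nb_n$, so that $\hat\nu_n=K^{-1}\sum_k\varphi_{h^2}(\cdot-Y_k)$. By independence,

$$
\mathbb E\|\hat\nu_n-\mathbb E\hat\nu_n\|_2^2\le\frac{\|\varphi_{h^2}\|_2^2}K\le\frac1{Kh}\to0 .
$$

By Lemma 1, it is now enough to show that $\|\mathbb E\hat\nu_n-\nu\|_1\to0$.

Let $r=(\varsigma_n^2+nb_n^2)^{1/2}$, so that $\rho_n/r\to0$, and let $Z$ be an independent standard normal variable. Then $\mathbb E\hat\nu_n$ is the average over $k$ of the densities of

$$
V_k+\frac{a_n}{\sqrt n}(W_k+rZ).
$$

Given $\theta_k$, the density of $W_k+rZ$ is

$$
f_k(x)=\int_0^{\varphi_{r^2}(0)}\operatorname{pr}\big(\varphi_{r^2}(x-W_k)>y\mid\theta_k\big)\,dy .
$$

Each event in this integral says that $W_k$ lies in an interval. For $W_k\sim\mathcal N(0,\sigma^2)$, the same integral equals $\varphi_{\sigma^2+r^2}(x)$. Hence $|f_k-\varphi_{\sigma^2+r^2}|\le\varphi_{r^2}(0)D_k\le D_k/(2r)$. Using (7) with $M=L(\sigma+r)$, and Chebyshev's inequality for the tail, we get

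$$
\tfrac12\,\mathbb E\|f_k-\varphi_{\sigma^2+r^2}\|_1\le L(1+\sigma/r)\rho_n+L^{-2}.
$$

As $L>0$ is arbitrary, the left side tends to zero uniformly in $k$.

Replacing every $f_k$ by $\varphi_{\sigma^2+r^2}$ turns $\mathbb E\hat\nu_n$ into $\nu_n*\varphi_\gamma$, where $\gamma=a_n^2(\sigma^2+\varsigma_n^2)/n+h^2\to0$. Therefore

$$
\|\mathbb E\hat\nu_n-\nu\|_1\le\max_k\mathbb E\|f_k-\varphi_{\sigma^2+r^2}\|_1+\|\nu_n-\nu\|_1+\|\nu*\varphi_\gamma-\nu\|_1\to0 .
$$

*Part 2.* Now $Y_k=V_k+W_k+\xi_k$. With $T_n=1/(\sqrt n\,b_n)$, the Fourier transform of $\tilde\nu_n$ is $G_n\mathbf 1_{[-T_n,T_n]}$, where

$$
G_n(t)=e^{\hat\sigma^2t^2/2}\,\frac1K\sum_{k=1}^Ke^{itY_k}.
$$

By (1), the distribution function of each $Y_k$ is within $\rho_n$ of that of $\nu_n*\varphi_{\sigma^2+\varsigma_n^2}$. So the average of the laws of the $Y_k$ converges weakly to $\nu*\varphi_{\sigma^2}$, and the mean of $K^{-1}\sum_ke^{itY_k}$ tends to $\nu^{\mathrm{ft}}(t)e^{-\sigma^2t^2/2}$. Its variance is at most $1/K$. Thus $G_n(t)\to\nu^{\mathrm{ft}}(t)$ in probability for each $t$. Bounded convergence on the event $\{\hat\sigma\le2\sigma\}$ gives

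$$
R_n(T):=\int_{-T}^T|G_n-\nu^{\mathrm{ft}}|^2=o_{\mathrm{pr}}(1)\qquad\text{for each fixed }T.
$$

Choose $N_1<N_2<\cdots$ with $\operatorname{pr}(R_n(j)>1/j)\le1/j$ for $n\ge N_j$, and set $T_n=j$ for $N_j\le n<N_{j+1}$. This defines $b_n$, with $\sqrt n\,b_n\to0$. By Plancherel's identity,

$$
2\pi\|\tilde\nu_n-\nu\|_2^2=R_n(T_n)+\int_{|t|>T_n}|\nu^{\mathrm{ft}}|^2=o_{\mathrm{pr}}(1). \tag{8}
$$

Normalizing does not increase this error. Indeed, let $c'=c/\sqrt n$ and $g=(\tilde\nu_n-c')_+$. Both $g$ and $\nu$ integrate to one, so

$$
\int(\tilde\nu_n-g)(g-\nu)=\int(\tilde\nu_n-c'-g)(g-\nu)=\int(\tilde\nu_n-c')_-\,\nu\ge0 .
$$

Expanding the square gives $\|g-\nu\|_2\le\|\tilde\nu_n-\nu\|_2$. By (8) and Lemma 1, $\|g-\nu\|_1=o_{\mathrm{pr}}(1)$. Finally, $\|\hat\nu_n-g\|_1\le2(1-\kappa_n)\to0$. ∎

**Proof of Remark 2.** After rescaling, the window is $B=[Y_1-M_n,Y_1+M_n]$, and

$$
\|(\tilde\nu_n)_+\mathbf 1_B-\nu\|_1\le\sqrt{2M_n}\,\|\tilde\nu_n-\nu\|_2+\int_{B^c}\nu .
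$$

By (8) and $Y_1=O_{\mathrm{pr}}(1)$, this is $o_{\mathrm{pr}}(1)$ if $M_n\to\infty$ slowly enough. Mixing with weight $\kappa_n\to1$ preserves consistency. The mass of the estimate tends to one, so a threshold $\hat\tau$ exists with probability tending to one. Corollary 1.1 applies because it does not require mass exactly one. ∎
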